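# Anomalously large avalanches in multiple-choice collective decision making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the avalanche caused by one agent in the mean field decision model of Lee and Lucas. Updates are parallel, the number of agents tends to infinity, and the initial state is conditioned only on being an equilibrium. For binary decisions, the size $S$ has tail $\mathrm P(S>s)\sim s^{-1/2}$ at an instability, and mean $\epsilon^{-1}$ at distance $\epsilon$ from it. We show that both laws fail in a market with a large number $m$ of identical sellers and an opt-out option, when direct switching between sellers is rare. Logistic utilities of width at most $m^{-5}$ are an example. At the symmetry breaking instability the tail is at least of order $s^{-\theta_m}$, where $\theta_m=\exp(-c_0m^{1/20})$. Near it, the mean is at least of order $\epsilon^{-2+2\theta_m}$. An upper bound, valid for every $m$ and for all switching rates at which the fixed point is stable or marginal, shows that the limiting exponents $0$ and $2$ cannot be reached. For the permutation symmetric model with $n\ge3$ choices, we prove that the binary tail also fails in the Markov approximation of Lee and Lucas.

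## I. Introduction

Swings of opinion and market crashes are often pictured as avalanches in a random-field magnet [1]. For binary decisions on a complete graph, these avalanches are well understood. Each agent who changes state triggers $1-\epsilon$ others on average, so the avalanche is a branching process of mean size $1/\epsilon$ [2]. At $\epsilon=0$, the probability of size $s$ decays as $s^{-\tau}$ with $\tau=3/2$. The same exponent appears in the mean field random-field Ising model [3], in fiber bundles near failure [4], and for a particle in a Brownian force landscape [5]. It persists when many such particles are coupled elastically [6].

Lee and Lucas [7] extended the avalanche calculation to any number of choices. They found that the mean change in the occupation numbers is $(1-\alpha)^{-1}$ applied to the initial perturbation, where $\alpha$ is the stability matrix. They also noted that the analogy with branching processes breaks down for higher moments. Their formula suggests that the binary scaling carries over. However, it is a signed average, and it is derived from a Markov chain that draws new disorder at every step. In the model itself the disorder is quenched, and with more than two choices a market share can reverse direction and meet the same agents again.

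In this paper we keep the disorder quenched and determine how heavy the tail of the avalanche size can be. In the opt-out market of Ref. [7], with many sellers and rare switching between them, we prove bounds that correspond to $\tau$ arbitrarily close to $1$. We also prove that $\tau=1$ is impossible for a fixed number of choices. We do not prove that the exponent $\tau$ exists; our results are two-sided bounds on the tail.

Exponents near $1$ have been found in other settings. Replica calculations give $\tau=1$ for equilibrium jumps in certain models with infinitely many components [8]. For finitely many components, such jumps are expected to have $\tau=3/2$ [8, 9]. Mean field models of plasticity show an exponent near $1$ under quasistatic loading [10]. One-way chains of critical branching processes also survive anomalously long [11], but their interactions are not reciprocal. Our example has a finite-dimensional order parameter, smooth light-tailed disorder, and cooperative interactions derived from an energy. We know of no earlier proof that the $3/2$ law fails in such a model.

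Section II defines the avalanche, and Section III states the two main bounds. Section IV derives the lower bound from an estimate at a single length scale. Section V treats the Markov approximation for every $n\geq3$. The single-scale estimate is proved in Appendix A, and the upper bound in Appendix B.

## II. The Model

### A. A Market with an Opt-Out Option

We use the market of Section VI E of Ref. [7]. Each of $N$ agents buys from one of $m$ sellers, or does not buy. Not buying has utility $0$. Buying from seller $i$ has utility $U_i+q_i-p$, where $q_i$ is the market share of that seller and $p$ is the common price. The intrinsic utilities $U_i$ are independent across agents and sellers. Their distribution function $F$ has a bounded continuous density.

A symmetric fixed point has $q_i=q=[1-F(u_0)^m]/m$, where $u_0=p-q$. We assume $0<F(u_0)<1$. Define

$$
\nu=F'(u_0)F(u_0)^{m-1},\qquad \lambda=\int_{u_0}^\infty \mathrm du\;F'(u)^2F(u)^{m-2}. \tag{1}
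$$

Here $\nu$ is the density of agents who are indifferent between a given seller and opting out, and $\lambda$ is the density of those indifferent between two given sellers. For $m\ge2$, the stability matrix is

$$
\alpha_{ij}=b\,\delta_{ij}-\lambda,\qquad b=\nu+m\lambda. \tag{2}
$$

Changes in total demand have eigenvalue $\nu$. The $m-1$ symmetry breaking modes have the larger eigenvalue $b$, and they become unstable together at $b=1$.

### B. Avalanches

Condition on the event that giving each seller $\lfloor Nq\rfloor$ customers is an equilibrium. That is, exactly this many agents prefer each seller at these shares. Now make a random non-buyer a permanent customer of seller 1. At each later step, all other agents simultaneously take their best option at the current shares. Let $x_i^t$ be the total change in the number of customers of seller $i$ at time $t$.

To take $N\to\infty$, fix $L$. Given their initial choices, the agents are independent. An agent can respond to a displacement with $|x|_\infty\le L$ only if his two best utilities differ by at most $2L/N$. The probability that some agent has his three best utilities this close is $O(L^2/N)$.

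Sort the responsive agents by first choice, second choice, and the integer $y$ for which the gap lies in $((y-1)/N,y/N]$. These multinomial counts converge to independent Poisson variables. Their mean is $\nu$ if one of the two choices is to opt out, and $\lambda$ otherwise. The limiting dynamics is therefore

$$
x^0=0,\qquad x_i^{t+1}=w_i+\Pi_i(x_i^t)+\sum_{j\ne i}\Pi_{ij}(x_i^t-x_j^t), \tag{3}
$$

with $w=e_1$. The functions $\Pi_i$ and $\Pi_{ij}$, $i<j$, are independent two-sided walks indexed by $\mathbb Z$. They vanish at $0$ and have independent Poisson increments, with means $\nu$ and $\lambda$ respectively. We set $\Pi_{ji}(y)=-\Pi_{ij}(-y)$. The walks are drawn once and do not change with time.

For the upper bound, we allow arbitrary rates $\nu_i,\lambda_{ij}\geq0$ in Eq. (3), and any $w\in\mathbb Z^m$ of Euclidean norm $|w|\le2$. Then $\alpha_{ij}=-\lambda_{ij}$ for $i\ne j$, and $\alpha_{ii}=\nu_i+\sum_{j\neq i}\lambda_{ij}$. The Potts model without an opt-out option corresponds to $\nu_i=0$ and $w=e_1-e_2$. In all cases $\alpha$ is positive semidefinite, and we write its largest eigenvalue as $1-\epsilon$.

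### C. An Energy Function

Interpolate the walks linearly, and set

$$
E(x)=\frac{|x|^2}{2}-w\cdot x-\sum_i\int_0^{x_i}\Pi_i-\sum_{i<j}\int_0^{x_i-x_j}\Pi_{ij}. \tag{4}
$$

The function $|x|^2/2-E(x)$ is convex, and its gradient at $x^t$ is $x^{t+1}$. As is familiar from threshold networks [12], convexity gives

$$
E(x^{t+1})\le E(x^t)-\tfrac12|x^{t+1}-x^t|^2. \tag{5}
$$

A bounded trajectory thus stops after finitely many steps, at some point $X$. We define the size of the avalanche by

$$
S=\sum_i|X_i|.
$$

At least $S/2$ agents end the avalanche with a new choice. Whenever the trajectory is almost surely bounded, the argument above shows that the size at finite $N$ converges in law to $S$.

## III. The Size of an Avalanche

### A. Lower and Upper Bounds

For $m=1$, Eq. (3) describes a Poisson branching process with total progeny $S$. Hence $\langle S\rangle=1/\epsilon$, and $\mathrm P(S>s)\sim\sqrt{2/(\pi s)}$ at $\epsilon=0$. Many sellers behave very differently.

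**Theorem 1.** *There are absolute constants $m_0$ and $c_0>0$ with the following property. Consider the symmetric market with $m\ge m_0$ sellers, with $b=1-\epsilon\le1$ and $0<\lambda_0\le\lambda\le m^{-5}$. Put $\theta_m=\exp(-c_0m^{1/20})$. Then, for some $c=c(m,\lambda_0)>0$,*

$$
\mathrm P(S>s)\ge c\,s^{-\theta_m}\qquad\text{for }1\le s\le c\,\epsilon^{-2}. \tag{6}
$$

*At $\epsilon=0$, this holds for all $s\geq 1$.*

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Consider Eq. (3) with any $m\ge1$ and any rates for which $\epsilon\ge0$. Put $\theta_m'=\exp(-C_0m^5)$. The avalanche stops almost surely, and*

$$
\mathrm P(S>s)\le C\,s^{-\theta_m'}\,\mathrm e^{-c\epsilon^2s}\qquad\text{for }s\ge1, \tag{7}
$$

*where $c,C>0$ depend only on $m$.*

Take $s=c\epsilon^{-2}$ in Eq. (6), and integrate Eq. (7). For the markets of Theorem 1 and small $\epsilon>0$, we obtain

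$$
c\,\epsilon^{-2+2\theta_m}\le\langle S\rangle\le C\,\epsilon^{-2+2\theta'_m}. \tag{8}
$$

Thus no upper bound on the critical tail can have a positive exponent independent of the number of choices. Likewise, $2$ is the smallest exponent that bounds the divergence of the mean size for every number of choices.

### B. The Logistic Distribution

Let $F(u)=1/(1+\mathrm e^{-\beta u})$ with $\beta\ge m^5$, and put $\varphi=F(u_0)$. Equation (1) gives

$$
\nu=\beta\varphi^m(1-\varphi),\qquad \lambda=\beta\int_\varphi^1\mathrm dy\;y^{m-1}(1-y),\qquad b=\beta\,\frac{1-\varphi^{m+1}}{m+1}.
$$

So $b\le1$ exactly when $\varphi\ge\varphi_c$, where $\varphi_c^{m+1}=1-(m+1)/\beta$. On this branch, the price satisfies $\mathrm dp/\mathrm d\varphi=(1-\nu)/[\beta\varphi(1-\varphi)]>0$. Lowering the price therefore brings the fixed point to its instability.

On the same branch, $\varphi^m\ge3/4$ and $\nu\le1$, so $1-\varphi\le4/(3\beta)$. It follows that

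$$
0<\lambda\le\beta(1-\varphi)^2/2\le1/\beta\le m^{-5}.
$$

Theorem 1 applies at the critical price, and uniformly just above it.

## IV. Markets with Many Sellers

### A. Sellers as Particles

Define the centered walks $B_i(y)=\Pi_i(y)-\nu y$ and $B_{ij}(y)=\Pi_{ij}(y)-\lambda y$. Equation (3) becomes

$$
x_i^{t+1}-x_i^t=B_i(x_i^t)-\mu^t+g_i^t,\qquad \mu^t=\lambda\sum_jx_j^t, \tag{9}
$$

where

$$
g_i^t=\delta_{i1}-\epsilon x_i^t+\sum_{j\ne i}B_{ij}(x_i^t-x_j^t). \tag{10}
$$

Each seller is a particle in its own random force landscape. All sellers feel a common field $\mu$, which nearly conserves total demand at large scales. The remainder $g$ will be small.

The following picture guides the proof. Suppose the avalanche stops at scale $L$, and the largest field along the way is $a$. This field sets a fixed fraction of the sellers in motion. Each has a chance of order $a/\sqrt L$ to run beyond $L$, so $a$ cannot be much larger than $\sqrt L/m$. On the other hand, a seller that travels a distance $L$ has a strongly fluctuating velocity. To conserve demand, the others must cancel these fluctuations as they occur. A field of order $\sqrt L/m$ is too weak to make them do so.

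In this section and Appendix A, we put $K=m^{1/20}$. We first take $m$ large, and then take $L$ large depending on $m$ and $\lambda_0$. The constants $c,C$ are absolute unless a dependence is shown. We may assume $\nu\in[1/2,1]$, since otherwise the range of $s$ in Eq. (6) can be made empty.

We will often use one standard estimate. Let $Y$ be a sum of centered Poisson increments of rate at most $\rho$, each multiplied by a sign that may depend on the past. Since $\mathrm e^v-1-v\le v^2$ for $|v|\le1$, the exponential maximal inequality gives

$$
\mathrm P\Big(\max_{k\le l}|Y(k)|\ge u\Big)\le2\,\mathrm e^{-u^2/(4\rho l)}\qquad(0\le u\le\rho l). \tag{11}
$$

### B. A Single Scale

To iterate over scales, we need an estimate for a wider class of paths. First, we allow seller 1 a *head start* $H\ge0$. This means that $H$ is added to $B_1(y)$ for all $y\ge1$.

Second, call a path in $\mathbb Z^m$ *admissible* if $x^0=0$, $x^1=e_1$, and $x^{t+1}$ is determined by:

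- a random variable $\omega$ independent of $B_1,\dots,B_m$;
- the values of each $B_i$ on the explored interval $[\min_{s\le t}x_i^s,\max_{s\le t}x_i^s]$.

Given this information at time $t$, the unexplored increments are independent and have their original law. For an admissible path, we use Eq. (9) as the definition of $g$.

**Proposition 3.** *Put $\gamma=\sqrt L/m$, and let*

$$
\mathcal E=\Big\{|g_i^t|\le\gamma\text{ for all }i,t,\quad L<\sup_t|x^t|_\infty\le2L\Big\}.
$$

*For all large $m$ and integers $L\ge L_*(m,\lambda_0)$, we have $\mathrm P(\mathcal E)\le \mathrm e^{-cK}$. This holds for every admissible path, every $H\ge0$, every $\nu\in[1/2,1]$, and every $\lambda\in[\lambda_0,1/m]$.*

The proof is in Appendix A.

### C. From One Scale to All Scales

We now prove Theorem 1. Put $L_k=2^k$, $\gamma_k=\sqrt{L_k}/m$ and $r=\lceil3\log_2m\rceil$. Choose $k_0=k_0(m,\lambda_0)$ large. We consider only scales for which

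$$
\epsilon\sqrt{L_k}\le\frac1{16m}. \tag{12}
$$

For now, run the avalanche with the head start $H=L_{k_0+r}$. Equivalently, add $H$ to the increment $\Pi_1(1)-\Pi_1(0)$. Equation (5) remains valid. Let $t_k$ be the first time at which $|x^t|_\infty>L_k$. Since $x_1^2>H$, we have $t_{k_0+r}=2$.

Let $\mathscr G_k$ be generated by all the walks on $[-2L_k,2L_k]$. It determines the trajectory up to and including time $t_k$. Let $\mathcal D_k\in\mathscr G_k$ be the event that, without the head start,

$$
|B_i|\le\sqrt{KL_k},\qquad|B_{ij}|\le\sqrt{K\lambda L_k}\qquad\text{on }[-2L_k,2L_k]
$$

for all $i,j$. By Eq. (11), $\mathrm P(\mathcal D_{k_0})\ge1/2$. Applying Eq. (11) to the next $2L_k$ increments on each side gives

$$
\mathrm P(\mathcal D_{k+1}^c\mid\mathscr G_k)\le\delta\quad\text{on }\mathcal D_k, \tag{13}
$$

where $\delta=\mathrm e^{-cK}$ for a sufficiently small $c$.

Let $\mathcal Z_k\in\mathscr G_{k+1}$ be the event that the avalanche *stalls* at scale $k$. By this we mean that $|x^{t+1}-x^t|_\infty\le\gamma_k/2$ for some $t$ with $t_k\le t<t_{k+1}$. We claim that, for $k\ge k_0+r$,

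$$
\mathrm P(\mathcal Z_k\cap\mathcal D_{k+1}\mid\mathscr G_{k-r})\le\delta\quad\text{on }\mathcal D_{k-r}. \tag{14}
$$

To see this, form $\tilde B_i$ from $B_i$ by resampling the increments in $[-2L_{k-r},2L_{k-r}]$, while keeping the head start. The new walks are independent of $\mathscr G_{k-r}$ and of the pair walks. Take these latter data as $\omega$. The value $B_i(y)$ can be recovered from $\omega$ and from $\tilde B_i$ between $0$ and $y$. The avalanche is therefore admissible for the walks $\tilde B_i$. So is the path obtained by freezing it at its first stalling time $t_*$ at scale $k$.

On $\mathcal D_{k-r}$, except with conditional probability $4m\mathrm e^{-K/8}$, we have $|B_i-\tilde B_i|\le2\sqrt{KL_{k-r}}$ everywhere. Suppose that this bound and $\mathcal Z_k\cap\mathcal D_{k+1}$ hold. For $t\le t_*$, Eqs. (10) and (12) bound the remainder of the avalanche, relative to the walks $\tilde B_i$, by

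$$
1+2\epsilon L_k+m\sqrt{2K\lambda L_k}+2\sqrt{KL_{k-r}}\le\gamma_k/2.
$$

Here we used $\lambda\le m^{-5}$ and $L_{k-r}\le L_k/m^3$. Freezing changes the remainder by at most $\gamma_k/2$. The frozen path thus realizes the event $\mathcal E$ with $L=L_k$, and Proposition 3 proves Eq. (14).

Now define

$$
\mathcal A_k=\bigcap_{k_0\le j\le k}\mathcal D_j\;\cap\bigcap_{k_0+r\le j<k}\mathcal Z_j^c,\qquad p_k=\mathrm P(\mathcal A_k).
$$

Since $\mathcal A_k\in\mathscr G_k$, Eqs. (13) and (14) give

$$
p_{k+1}\ge p_k-\delta p_k-\delta p_{k-r},
$$

where the last term is absent for $k<k_0+r$. For large $m$, we have $(1-3\delta)^r\ge1/2$. By induction, $p_{k+1}\ge(1-3\delta)p_k$, and so

$$
p_{k+1}\ge\tfrac14L_k^{-5\delta}. \tag{15}
$$

A bounded trajectory stops, and hence stalls. Therefore $t_{k+1}<\infty$ on $\mathcal A_{k+1}$.

We must also show that the avalanche cannot return to the origin. Work on $\mathcal A_{k+1}$, with $k\ge k_1(m,\lambda_0)$ large. Summing Eq. (9) over sellers gives

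$$
\mu^{t+1}=(1-m\lambda)\mu^t+m\lambda\bar B^t,\qquad \bar B^t=\frac1m\sum_i\big[B_i(x_i^t)+g_i^t\big]. \tag{16}
$$

Every step taken before time $t_k$ thus has sup norm at most $2(\sqrt{KL_k}+H+\gamma_k)\le L_k/2$. Between $t_k$ and $t_{k+1}$, the path must therefore travel at least $L_k/2$. It does so in steps larger than $\gamma_k/2$. By Eq. (5),

$$
E(x^t)\le-\frac{L_k^{3/2}}{8m}\qquad\text{for all }t\ge t_{k+1}.
$$

On the other hand, let $L'=L_{k-r}$ and $|x|_\infty\le L'$. After centering the walks in Eq. (4), the quadratic part is $x\cdot(1-\alpha)x/2\ge0$. On $\mathcal D_{k-r}$ we obtain

$$
E(x)\ge-L'\Big(1+H+m\sqrt{KL'}+m^2\sqrt{K\lambda L'}\Big)\ge-2m\sqrt K\,L'^{3/2}>-\frac{L_k^{3/2}}{8m}.
$$

Hence $|x^t|_\infty>L_{k-r}$ for all $t\ge t_{k+1}$.

Finally, we remove the head start. On $\mathcal D_{k_0}$, the original increment $\Pi_1(1)$ is at most $1+\sqrt{KL_{k_0}}$. For $j$ in this range, the Poisson probability of $j+H$ is at least $c(m,\lambda_0)$ times that of $j$. The original model, which stops by Theorem 2, therefore satisfies

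$$
\mathrm P(S>L_{k-r})\ge c(m,\lambda_0)\,p_{k+1}.
$$

Given $s\ge1$, take the least $k\ge k_1$ with $L_{k-r}\ge s$. Then $L_k\le C(m,\lambda_0)s$, so Eq. (12) holds when $s\le c(m,\lambda_0)\epsilon^{-2}$. Since $5\delta\le \mathrm e^{-c_0K}$ for a suitable $c_0$, Eq. (15) proves Theorem 1. ∎

## V. Permutation Symmetric Models in the Markov Approximation

Our proof needs very many sellers. In the Markov approximation of Ref. [7], anomalous scaling is already visible with three choices.

Consider $n$ identical choices at their instability, with no opt-out option. The state $Z^t\in\mathbb Z^n$ is the change in the occupation numbers during step $t$, starting from $Z^0=e_1-e_2$. Given $Z^t=z$, the numbers of agents who next move from $i$ to $j$ are independent Poisson variables with means $\max(0,z_j-z_i)/n$. Let $S_{\rm M}$ be the total number of moves, which may be infinite.

**Theorem 4.** *For this Markov chain, with any $n\ge3$ and $\theta>1/n$, we have $\mathrm P(S_{\rm M}>s)\ge c(n,\theta)\,s^{-\theta}$ for all $s\ge1$.*

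*Proof.* We use Lamperti's method [13], which compares radial and total variances; see also Ref. [14]. We may assume $\theta<1/2$, and constants may depend on $n$ and $\theta$. Given $Z^t=z$, the next state has mean $z$ and covariance

$$
\Sigma=\frac1n\sum_{i<j}|z_i-z_j|\,(e_i-e_j)(e_i-e_j)^{\mathsf T}.
$$

Let $d=\max_i z_i-\min_i z_i$, so that $d\geq|z|/\sqrt n$. We have $\sum_{i<j}|z_i-z_j|\ge(n-1)d$ and $\sum_{i<j}(z_i-z_j)^2=n|z|^2$. Hence

$$
\operatorname{tr}\Sigma\ge2(1-1/n)\,d,\qquad z\cdot\Sigma z\le d\,|z|^2.
$$

For $\phi(z)=|z|^{2\theta}$, it follows that

$$
\tfrac12\operatorname{tr}(\Sigma\nabla^2\phi)=\theta|z|^{2\theta-2}\Big[\operatorname{tr}\Sigma-(2-2\theta)\frac{z\cdot\Sigma z}{|z|^2}\Big]\ge c\,|z|^{2\theta-1}.
$$

A jump longer than $|z|/2$ has probability at most $C\mathrm e^{-c|z|}$. For shorter jumps, the expected Taylor remainder is $O(|z|^{2\theta-3/2})$. So there is a $\rho_0$, independent of $\rho$, such that $\min(|Z^t|,2\rho)^{2\theta}$ is a submartingale while $\rho_0<|Z^t|<\rho$.

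The chain leaves this finite set almost surely, since it can always die in one step. With positive probability, its first step has $|Z^1|\ge2\rho_0$. By optional stopping, it then reaches $|Z^t|\ge\rho$ with probability at least $c\rho^{-2\theta}$.

Start from any $z$ with $|z|\ge\rho$, and stop on leaving the ball of radius $|z|/2$ about $z$. The variance per step is at most $C|z|$. By Chebyshev's inequality, the chain stays in the ball for $\lfloor c\rho\rfloor$ steps with probability at least $1/2$. Each of these steps involves at least $c\rho$ moves. Taking $\rho=C\sqrt s$ completes the proof. ∎

## VI. Conclusion

The number of choices can change the critical exponents of mean field avalanches. In a market with many sellers and rare switching between them, a critical avalanche that has reached one large scale goes on to the next with probability close to one. The bounds of Theorems 1 and 2 identify $\tau=1$ and $\langle S\rangle\sim\epsilon^{-2}$ as the limits of this effect.

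Several questions remain. Our $m_0$ is very large, and we have not optimized the powers $1/20$ and $5$. Theorem 4 suggests that three symmetric choices already violate the binary law, but we have not proved this with quenched disorder. In that case the pair walks are no longer a small perturbation. Finally, an equilibrium reached by slowly changing the price carries information about the nearby disorder, and its avalanches may have different statistics.

## Appendix A: Proof of the Single-Scale Estimate

For $a\ge K\gamma$, let

$$
\mathcal E_a=\mathcal E\cap\{\sup_t|\mu^t|\le a/2\}.
$$

On this event, $|g_i^t-\mu^t|\le a$ for all $i,t$. Without the head start, $y\mapsto-B_i(-y)$ has the same law as $B_i$, so statements about motion to the right have mirror images. Each use of Donsker's theorem below is uniform in $\nu\in[1/2,1]$, since the walks are time changes of a centered unit-rate Poisson process.

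### 1. Large Forces

The map $y\mapsto y+B_i(y)$ is nondecreasing, because $\nu\le1$. This gives a one-particle version of the no-passing rule [15]. On $\mathcal E_a$,

$$
x_i^t\ge y\ \text{ and }\ B_i(y)\ge a\quad\Longrightarrow\quad x_i^{t+1}\ge y, \tag{A1}
$$

with a strict conclusion if $B_i(y)>a$. In particular, a seller with $|B_i(x_i^t)|>a$ is at a strict record in the direction of its force, and moves further in that direction.

For a walk without a head start, and for large $L$,

$$
\mathrm P\Big(\min_{0\le y\le2L}B(y)\le-d\Big)\le \mathrm e^{-d/(2\sqrt L)}\qquad(d\ge\gamma). \tag{A2}
$$

For $d\ge2\sqrt L$, this follows from the Poisson lower-tail maximal bound $\mathrm e^{-d^2/(4L)}$. For $\gamma\le d\le2\sqrt L$, use Donsker's theorem and the reflection principle. Up to a uniformly vanishing error, the probability is $\mathrm P(|G|\ge d/\sqrt{2\nu L})\le \mathrm e^{-d/\sqrt{\pi L}}$, with $G$ standard normal. Since $\sqrt\pi<2$, Eq. (A2) follows.

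**Lemma 5.** *Let $Q^t$ be the sum of those $|B_i(x_i^t)|$ that are at least $2a$. Then, for $u>0$,*

$$
\mathrm P\big(\mathcal E_a\cap\{Q^t\ge u\text{ for some }t\}\big)\le \mathrm e^{-u/(4\sqrt L)}.
$$

*Proof.* Stop at the first time when $Q^t\ge u$ and every contributing seller is at a strict record in the direction of its force. On $\mathcal E_a$, the second condition is automatic. The landscapes ahead of these sellers are unexplored, so they are conditionally independent, and none contains the head start. For $\mathcal E_a$ to hold, each outward force must fall to $a$ or below within $2L$ sites. This is a drop of at least $|B_i(x_i^t)|/2$. Multiply the bounds (A2). ∎

### 2. A Strong Common Field

**Lemma 6.** *For $a\ge K\gamma$, we have $\mathrm P\big(\mathcal E_a\cap\{\sup_t|\mu^t|\ge a/4\}\big)\le C\mathrm e^{-cK}$.*

*Proof.* We first show that a strong field persists for some time. Call a seller $i\ge2$ *tame* if, within $[-C_1a^2,C_1a^2]$:

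- there are sites $y_-<0<y_+$ with $B_i(y_-)\ge a$ and $B_i(y_+)\le-a$;
- $|B_i|\le C_1a$ everywhere;
- $B_i$ changes by at most $a/64$ over distances up to $2C_1\eta a^2$.

By Donsker's theorem, we can choose $C_1\geq 1$ large and then $\eta>0$ small so that this has probability at least $127/128$. Except with probability $\mathrm e^{-cm}$, at most $m/64$ sellers are not tame, counting seller 1. Since $ma\ge K\sqrt L$, Lemma 5 lets us also assume $Q^t<ma/64$ for all $t$.

By Eq. (A1), a tame seller stays in $[y_-,y_+]$. It moves at most $2C_1a$ per step. Extend $x$ and $g$ by zero to negative times. For $|t-t'|\le\eta a$, the average in Eq. (16) satisfies

$$
|\bar B^t-\bar B^{t'}|\le\frac a{64}+\frac{4a}{64}+\frac{2a}{64}+2\gamma\le\frac a8.
$$

The four terms come from the tame sellers, the other forces smaller than $2a$, the forces counted in $Q$, and $g$. By Eq. (16),

$$
\mu^t=\sum_{s\ge0}m\lambda(1-m\lambda)^s\,\bar B^{t-1-s}.
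$$

The weights sum to one, so $|\mu^t-\mu^{t'}|\le a/8$ as well. If $\mu^t\le-a/4$ at some time, then every seller feels a push $g_i-\mu\ge a/9$ for $\lfloor\eta a\rfloor$ consecutive steps.

Put $\rho=\lfloor\eta a^2/100\rfloor$. Call a seller $i\ge2$ *fragile* if

$$
B_i(-\rho)\ge a,\qquad B_i\ge-\frac a{18}\text{ on }[-\rho,\rho],\qquad B_i(\rho)\ge2a,\qquad B_i>a\text{ on }[\rho,\rho+2L].
$$

The first three conditions have probability at least $c$, by Donsker's theorem. Given them, Eq. (A2) shows that the last has probability at least $1-\mathrm e^{-a/(2\sqrt L)}\ge K/(4m)$. A fragile seller thus exists, except with probability $\mathrm e^{-cK}$.

By Eq. (A1), this seller never goes below $-\rho$. During the push, it advances at least $a/18$ per step while it is below $\rho$. Since $\lfloor\eta a\rfloor a/18>2\rho$, it reaches or passes $\rho$. It then keeps moving right until it passes $2L$, contradicting $\mathcal E_a$. The case $\mu^t\ge a/4$ is the mirror image. ∎

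### 3. A Weak Common Field

**Lemma 7.** *For $a=K\gamma$, we have $\mathrm P(\mathcal E_a)\le Cm^3\mathrm e^{-cK}$.*

*Proof.* Since $m=K^{20}$, we have $a=K^{-19}\sqrt L$. Put $h=K^{-16}\sqrt L$.

Scan the positive half-axis of $B_i$ outward, up to the first site where $B_i\le-a$. On $\mathcal E_a$, the seller cannot pass this site. A *ramp* starts when $B_i\ge2h$ and continues as long as $B_i>h$. Define ramps on the negative half-axis by reflection. A seller is *running* when it is on a ramp.

On $\mathcal E_a$, a seller that is not running has $|B_i(x_i^t)|\le2h$. A running seller is at a record and moves outward. Each ramp is entered and left at most once.

*Regularity.* Discarding an event of probability at most $Cm^3\mathrm e^{-cK}$, we may assume:

(a) $Q^t<K\sqrt L$ for all $t$.

(b) Without the head start, each walk changes by at most $h$ over distances up to $2K\sqrt L$ in $[-2L,2L]$.

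(c) No walk satisfies $|B_i|\le5h$ throughout a subinterval of $[-2L,2L]$ of length $Kh^2$.

(d) There are at most $100K^{17}$ ramps in total.

Property (a) follows from Lemma 5. The failure probability of (b) tends to zero as $L\to\infty$, by Eq. (11).

For (c), divide $[-2L,2L]$ into blocks of length $\lceil h^2\rceil$. There are at most $Cm^2$ blocks per seller. Independently, each block has increment greater than $10h$ with probability at least $c$, and the head start only helps. A violation of (c) requires at least $K/2$ consecutive blocks without such an increment.

For (d), note that $B_i+a+1$ stays nonnegative during the scan. By optional stopping, a half-axis without the head start contains a ramp with probability at most $(a+1)/(2h)\le K^{-3}$. After any ramp ends, another occurs with conditional probability at most $(h+a+1)/(2h)\le2/3$. The number $R$ of ramps on a half-axis therefore obeys

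$$
\langle(5/4)^R\rangle\le1+7.5K^{-3}.
$$

For the half-axis with the head start, the bound is $8.5$. The $2m$ half-axes are independent, so Markov's inequality shows that (d) fails with probability at most $9\mathrm e^{-7K^{17}}$.

By (a), every step of a seller has length at most $2K\sqrt L$. For $t\ge1$, it follows that $B_i$ varies by at most $3h$ between $x_i^t$ and $x_i^{t+1}$. If $H\le2h$, this is immediate from (b). If $H>2h$, Eq. (A1) keeps seller 1 at sites $y\ge1$, where the head start is constant.

*Conservation of demand.* Consider a stretch of times $t\geq1$ during which a seller is not running. Every site it crosses has $|B_i|\le5h$. By (c), its net displacement is at most $Kh^2$. In any time interval there are at most $m+100K^{17}\le2m$ maximal stretches, counting all sellers. Their net displacements have total absolute value at most

$$
2mKh^2=2K^{-11}L. \tag{A3}
$$

Let $\Phi^t$ be the sum of $B_i(x_i^t)$ over the running sellers. Their total displacement in that step differs from $\Phi^t$ by at most $100K^{17}a=100K^{-2}\sqrt L$. Also, for large $L$,

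$$
\Big|\sum_ix_i^t\Big|=\frac{|\mu^t|}{\lambda}\le\frac{a}{2\lambda_0}\le K^{-11}L.
$$

Sum the motion of all sellers over $T=\lceil K^{-9}\sqrt L\rceil$ steps. We obtain

$$
\Big|\frac1T\sum_{s=0}^{T-1}\Phi^{t+s}\Big|\le104K^{-2}\sqrt L\qquad(t\ge1). \tag{A4}
$$

*Decomposition of the force.* Write $\Phi^t=M^t+A^t$, where $M^1=0$ and

$$
M^{t+1}-M^t=\sum_{i\text{ running at }t}\big[B_i(x_i^{t+1})-B_i(x_i^t)\big].
$$

The remainder $A$ changes only when a seller starts or stops running. A start contributes at most $5h$ in absolute value, and a stop at most $2h$. By (d),

$$
\sum_{t\ge1}|A^{t+1}-A^t|\le700K\sqrt L. \tag{A5}
$$

List the landscape increments that are crossed for the first time by a running seller, at times $t\geq 1$. Order them by time, then by seller, then outward. Give each the sign of that seller's step. If the list ends, continue it with new independent increments and positive signs.

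By admissibility, each increment and its sign are selected before its value is seen. The partial sums $Y(k)$ thus form a martingale with signed, centered Poisson increments of rate $\nu$. This construction does not condition on $\mathcal E_a$.

On $\mathcal E_a$, running sellers cross only unexplored increments. Hence $M^t=Y(\Lambda^t)$, where $\Lambda^t$ is the total distance covered by running sellers between times $1$ and $t$. By (a), $\Lambda$ increases by at most $2K\sqrt L$ per step. Some seller gets beyond distance $L$, so Eq. (A3) implies that $\Lambda$ eventually exceeds $L/2$.

*Fluctuations of the force.* Put $J=\lfloor K^3\rfloor$ and $D=\lfloor L/(2J)\rfloor$. Except with probability $C\mathrm e^{-cK}$, we have both

$$
|Y(jD+k)-Y(jD)|\le K^{-2}\sqrt L\qquad(0\le j\le J,\ 0\le k\le3K^{-8}L) \tag{A6}
$$

and

$$
\sum_{j=0}^{J-1}|Y((j+1)D)-Y(jD)|\ge cK^{3/2}\sqrt L. \tag{A7}
$$

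Equation (A6) follows from Eq. (11). For Eq. (A7), each block increment has conditional second moment $\nu D\geq D/2$ and conditional fourth moment at most $CD^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt D/2$ with conditional probability at least $c$. This occurs for a fixed fraction of the blocks, except with probability $\mathrm e^{-cJ}$.

Let $u_j\ge1$ be the first time with $\Lambda^{u_j}\ge jD$. For $0\le s<T$,

$$
0\le\Lambda^{u_j+s}-jD\le2K\sqrt L\,T\le3K^{-8}L.
$$

Equations (A4) and (A6) now give

$$
\Big|Y(jD)+\frac1T\sum_{s=0}^{T-1}A^{u_j+s}\Big|\le105K^{-2}\sqrt L.
$$

For each $s$, the times $u_j+s$ are nondecreasing in $j$. By Eq. (A5), the sum in Eq. (A7) is therefore at most

$$
700K\sqrt L+210JK^{-2}\sqrt L\le910K\sqrt L.
$$

For large $K$, this contradicts Eq. (A7). So $\mathcal E_a$ is contained in the discarded events. ∎

### 4. Combining the Two Cases

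Except with probability $4m\mathrm e^{-K/8}$, all the walks without the head start satisfy $|B_i|\le\sqrt{KL}$ on $[-2L,2L]$. On $\mathcal E$, Eq. (16) then gives

$$
|\mu^t|\le\sqrt{KL}+H/m+\gamma.
$$

If $H\ge K\sqrt L$, then seller 1, starting from $x_1^1=1$, always advances by at least $H-H/m-2\sqrt{KL}-2\gamma>0$. This is impossible on $\mathcal E$. Otherwise, $\sup_t|\mu^t|\le2\sqrt{KL}$.

If this supremum is at most $K\gamma/2$, apply Lemma 7. If not, it lies in $(a/4,a/2]$ for one of $O(\log m)$ values $a=2^lK\gamma$, and we apply Lemma 6. A union bound gives $\mathrm P(\mathcal E)\le Cm^3\mathrm e^{-cK}$. For large $m$, decreasing $c$ absorbs the prefactor. This proves Proposition 3. ∎

## Appendix B: Proof of the Upper Bound

Every rate is at most $1$, since $\alpha_{ii}\le1$. Represent each walk in Eq. (3) as $\mathcal N(\rho y)$, where $\rho$ is its rate and $\mathcal N$ is its own two-sided unit-rate Poisson process. There are at most $m^2$ such processes. Put $\kappa=m^{-3/2}/2$ and $R=\sup_t|x^t|$.

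### 1. A Chance to Stop at Every Scale

Let $\mathcal T_L$ be the event that every process satisfies

$$
|\mathcal N(u)-(1-L^{-1/2})u|\le\kappa\sqrt L\qquad(|u|\le2L).
$$

On this event, if $|x^t|\le L$ and $L\ge16$, then

$$
|x^{t+1}|\le(1-L^{-1/2})|\alpha x^t|+2+m^{3/2}\kappa\sqrt L\le L.
$$

Thus $\mathcal T_L$ implies $R\le L$.

Take $L_0=0$ and $L_j=\Gamma^j$ for $j\ge1$, where $\Gamma=C_2m^4$ and $C_2$ is a large absolute constant. Consider the increments of $\mathcal N(u)-u$ in the shell $2L_{j-1}\le|u|\le2L_j$, measured from the inner endpoint on the same side. Let $\xi_j\sqrt{L_j}$ be their largest absolute value over all processes.

The $\xi_j$ are independent, and Doob's inequality gives $\langle \mathrm e^{\xi_j}\rangle\le Cm^2$. Except with probability $\mathrm e^{-J}$, we therefore have $\sum_{j\le J}\xi_j\le CJ\log(2m)$.

Inside the $j$th shell, that is for $|u|\le 2L_{j-1}$, we have $|\mathcal N(u)-u|\le I_j\sqrt{L_j}$, where

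$$
I_j=\sum_{l<j}\Gamma^{(l-j)/2}\xi_l.
$$

On the preceding event, our choice of $\Gamma$ gives

$$
\sum_{j\le J}I_j\le2\Gamma^{-1/2}\sum_{j\le J}\xi_j\le\kappa J/8.
$$

So at least $J/2$ indices satisfy $I_j\le\kappa/4$. Whether an index has this property is determined by the earlier shells.

For such an index, $\mathcal T_{L_j}$ holds if all increments in the new shell follow the slope $1-L_j^{-1/2}$ to within $\kappa\sqrt{L_j}/2$. Indeed, the inner fluctuations contribute at most $\kappa\sqrt{L_j}/4$. The change of slope over the inner region contributes at most $2\sqrt{L_j}/\Gamma\le\kappa\sqrt{L_j}/4$.

A Brownian motion stays within $\kappa/3$ of the line $-u$ on $[0,2]$ with probability at least $\mathrm e^{-C/\kappa^2}$. This follows from the small-ball estimate and the Cameron–Martin formula. By Donsker's theorem, for $j\ge j_0(m)$, the required shell event has probability at least $\pi_m=\mathrm e^{-Cm^5}$, independently of the earlier shells. Consequently,

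$$
\mathrm P(R>\Gamma^J)\le \mathrm e^{-J}+(1-\pi_m)^{J/2-j_0}.
$$

For a sufficiently large $C_0$, this gives

$$
\mathrm P(R>L)\le C(m)L^{-2\theta'_m}. \tag{B1}
$$

In particular, the trajectory is almost surely bounded, and it stops by Eq. (5).

### 2. The Cutoff

Suppose $\epsilon L\ge4$. If every process satisfies $|\mathcal N(u)-u|\le\kappa\epsilon L$ for $|u|\le2L$, then $|x^t|\le L$ implies

$$
|x^{t+1}|\le(1-\epsilon)L+2+\epsilon L/2\le L.
$$

The continuous-time form of Eq. (11) gives

$$
\mathrm P(R>L)\le4m^2\,\mathrm e^{-\kappa^2\epsilon^2L/8}. \tag{B2}
$$

If $\epsilon L<4$, the right side exceeds one, so the bound still holds. Since $S\le\sqrt m\,R$, the geometric mean of Eqs. (B1) and (B2) proves Theorem 2. ∎
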